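# Optimal Rates in Invertible Models with an Unknown Convex Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately $\theta_0$ can be estimated in a smooth invertible model $Y_i=m(X_i,\epsilon_i,\theta_0)$. The disturbance $\epsilon_i\in\mathbf R^k$, $k\ge2$, is independent of $X_i$, and its unknown density is bounded above and away from zero on an unknown convex body $K$. When the support of the data moves with $\theta_0$, the usual efficiency bound is unavailable. We construct a matrix $\mathcal I_n$ that replaces it up to constant factors. Under a domination condition on the derivative of the model, we prove two results. (i) If the log density is smooth, no estimator of $\lambda'\theta_0$ has local minimax error of smaller order than $(\lambda'\mathcal I_n^{-1}\lambda)^{1/2}$. (ii) Given a $\sqrt n$-consistent pilot and a confidence level, one estimator attains this order for every $K$ and $\lambda$, and comes with a confidence ellipsoid of the same order. The optimal rate is either $n^{-1/2}$ or lies between $n^{-(k+3)/(2k+2)}$ and $n^{-1}$. For $k=2$, every exponent in the latter range occurs.

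KEYWORDS: Invertible models, parameter-dependent support, local minimax rates, convex bodies.

## 1 Introduction

Many structural models can be inverted to recover their unobservables, and are identified by the independence of those unobservables from the exogenous variables (Brown, 1983; Roehrig, 1988). Estimators built on this restriction leave the distribution of the disturbance unspecified and converge at the rate $\sqrt n$ (Manski, 1983; Brown and Wegkamp, 2002). In regular models they can be made efficient (Poirier, 2017).

Santos (2011) points out that invertible models often fail to be regular. In a semiparametric model with a scalar unobservable, he obtains a $\sqrt n$-consistent estimator and then shows that differentiability in quadratic mean fails whenever the parameter moves an endpoint of the support. He leaves optimality as an open question, and also names the scalar unobservable as a main restriction of his approach.

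In this paper we determine the optimal rates, and an information matrix that describes them, for invertible systems

$$Y_i=m(X_i,\epsilon_i,\theta_0),\qquad \epsilon_i\perp X_i,\qquad \epsilon_i\in\mathbf R^k. \tag{1}$$

The nonparametric component is the distribution of $\epsilon_i$. Its density is bounded above and away from zero on a compact convex set $K$, and both the density and $K$ are unknown. For a scalar disturbance, $K$ is described by two numbers. For $k\ge2$ it is infinite dimensional, and may have any combination of faces, corners and curved parts.

Let $D(e,x)$ be the derivative of the residual with respect to $\theta$ at $(\epsilon_i,X_i)=(e,x)$. Let $K^z$ be the polar body of $K$ about an interior point $z$. Our main result is that estimation is governed by

$$\mathcal I_n\equiv nI_p+\int_{\{z:\ \mathrm{vol}(K^z)\le n\}}\int_{K^z}\mathrm{Var}\big(D(z,X_i)'s\big)\,ds\,dz, \tag{2}$$

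where $p$ is the dimension of $\theta_0$. We assume that the model is smooth and that $D$ satisfies a domination condition. Starting from a $\sqrt n$-consistent pilot, we construct an estimator whose error in the norm defined by $\mathcal I_n$ is bounded with any prescribed probability. If the log density is smooth, no estimator can improve on this order in any direction over a shrinking neighborhood of the truth. The constants in both statements are uniform in $K$, and no logarithmic factor is lost.

Formula (2) yields a dichotomy. A linear combination of $\theta_0$ that the boundary of $K$ does not identify to first order has optimal rate $n^{-1/2}$. Every other linear combination can be estimated at rate $n^{-(k+3)/(2k+2)}$ or better, so a $\sqrt n$ rate is then suboptimal. The rate $n^{-(k+3)/(2k+2)}$ is exact for smooth positively curved supports, and it improves to $n^{-1}$ for polytopes. Other shapes give intermediate rates, which may differ across coordinates of $\theta_0$.

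In related work, Hirano and Porter (2003) and Chernozhukov and Hong (2004) develop optimality theory at rate $n$ for parametric boundaries. Kao et al. (2024) obtain adaptive fast rates with symmetric scalar errors. Neumeyer et al. (2020) prove consistency in a transformation model with a nonparametric boundary. Rates between $\sqrt n$ and $n$ are known for functionals of the support itself (Reiß and Selk, 2017). In particular, $n^{-(k+3)/(2k+2)}$ is the minimax rate for the volume of a convex body (Gayraud, 1997; Baldin and Reiß, 2016). We are not aware of earlier optimal rates for the structural parameter in (1) with an unknown multivariate support, even in the worst case over $K$.

Our geometric tools are borrowed. The local neighborhoods are those of Macbeath (1952), and the lower bound uses a cap covering in the manner of Bárány and Larman (1988). The domain of the outer integral in (2) is a Santaló region (Meyer and Werner, 1998). The function $\log\mathrm{vol}(K^z)$ is the universal barrier of Nesterov and Nemirovskii (1994), whose path-following method suggested our iteration. Barriers were used for estimation under known error bounds by Bai et al. (1999).

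Section 2 presents the model and the estimator. Section 3 gives the two bounds and evaluates them, section 4 treats inference, and section 5 concludes. Proofs are in the Appendix.

## 2 The Estimator

Fix $k\ge2$, a constant $C_0\ge1$, and an open subset $\mathcal E$ of the ball of radius $C_0$ in $\mathbf R^k$.

**Assumption 2.1.** *(i) $\{Y_i,X_i\}_{i=1}^n$ is i.i.d. and satisfies (1) with $\theta_0\in\Theta\subset\mathbf R^p$; (ii) The known function $e\mapsto m(x,e,\theta)$ is one-to-one with inverse $\rho(\cdot,x,\theta)$. Whenever $e$ is within $1/C_0$ of $\mathcal E$ and $\theta_1,\theta_2$ are within $1/C_0$ of a common point of $\Theta$, the function*

$$R(e,x,\theta_1,\theta_2)\equiv\rho(m(x,e,\theta_1),x,\theta_2)$$

*is well defined, and its derivatives of orders one to three in $(e,\theta_1,\theta_2)$ are bounded by $C_0$; (iii) The distribution $F$ of $\epsilon_i$ is supported on a compact convex set $K\subset\mathcal E$, on which it has a density satisfying $1/C_0\le f\le C_0$.*

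Let $\mathcal P$ be the set of all pairs $(\theta_0,F)$ allowed by Assumption 2.1. The distribution of $X_i$ is held fixed, but our estimator does not use knowledge of it. Define the $k\times p$ matrix

$$D_\theta(e,x)\equiv\frac{\partial R(e,x,\theta,\theta_2)}{\partial\theta_2'}\Big|_{\theta_2=\theta}.$$

**Assumption 2.2.** *For each $\theta\in\Theta$ there is an affine map $A_\theta:\mathbf R^k\to\mathbf R^{k\times p}$, with coefficients bounded by $C_0$, that has the following property. For all $s\in\mathbf R^k$ and $\delta\in\mathbf R^p$, some polynomial $q$ of degree at most two satisfies*

$$\big(s'\{D_\theta(e,x)-A_\theta(e)\}\delta\big)^2\le q(e)\le C_0\,\mathrm{Var}\big(s'D_\theta(e,X_i)\delta\big)$$

*for all $e\in\mathcal E$ and all $x$ in a set of probability one that depends only on $\theta$.*

**Assumption 2.3.** *There is an estimator $\check\theta$ with $\sqrt n(\check\theta-\theta_0)=O_p(1)$ uniformly over $\mathcal P$.*

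We write $D=D_{\theta_0}$ and $A=A_{\theta_0}$. An affine movement common to all residuals can be absorbed by $F$ without destroying convexity. Assumption 2.2 asks that the remaining movement be dominated by its variation in $X_i$, which is what the independence restriction detects. Assumption 2.3 lets us take $\sqrt n$ estimation as the starting point. In a linear regression system, for example, least squares satisfies it.

### 2.1 Examples

The following examples give primitive conditions for Assumption 2.2, taking Assumption 2.1 as given.

**Example 2.1.** Consider the location-scale system

$$Y_i=g(X_i,\theta_0)+\Gamma(X_i,\theta_0)\epsilon_i,$$

which includes linear simultaneous equations, nonlinear regression systems and invertible random coefficient models. Here $D_\theta(e,x)$ is affine in $e$, with a bounded coefficient vector $c_\theta(x)$. Take $A_\theta(e)=E[D_\theta(e,X_i)]$. The variance in Assumption 2.2 is then a quadratic polynomial in $e$, and the centered vector $c_\theta(X_i)-E[c_\theta(X_i)]$ lies almost surely in the range of its covariance matrix. The assumption therefore holds if the nonzero eigenvalues of this matrix are bounded away from zero on $\Theta$. ■

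**Example 2.2.** In a general nonlinear system, collect the entries of $D_\theta(e,X_i)$ that are not identically zero. Suppose the eigenvalues of their covariance matrix are bounded away from zero on $\mathcal E\times\Theta$. Then Assumption 2.2 holds with $A_\theta=0$ and $q$ a constant multiple of $\sum s_l^2\delta_r^2$, the sum running over the positions $(l,r)$ of those entries. ■

**Example 2.3.** Consider the partially linear model $W_i=X_i'\theta_0+h_0(Z_i,U_i)$ of Santos (2011, Example 2.2), with $X_i$ independent of $(Z_i,U_i)$, as in a randomized experiment. It is a special case of Example 2.1 with $Y_i=(W_i,Z_i)$ and $\epsilon_i=(h_0(Z_i,U_i),Z_i)$. The support is convex if $Z_i$ has convex support, $h_0(\cdot,0)$ is convex and $h_0(\cdot,1)$ is concave. ■

### 2.2 Criterion Function

For a convex body $L$ and an interior point $z$, let

$$L^z\equiv\{s:\ s'(e-z)\le1\text{ for all }e\in L\},\qquad V_L(z)\equiv\mathrm{vol}(L^z),$$

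with $V_L=\infty$ outside the interior. The function $V_L$ is smooth and strictly convex on the interior, and diverges at the boundary. Write $V=V_K$ and

$$S_N\equiv\{z:V(z)\le N\},\qquad \mathcal J_N\equiv\int_{S_N}\int_{K^z}\mathrm{Var}\big(D(z,X_i)'s\big)\,ds\,dz,\qquad \mathcal I_N\equiv NI_p+\mathcal J_N .$$

Lemma A.1 implies that $1/V(z)$ is comparable to the smallest volume cut from $K$ by a half-space containing $z$. Thus $S_n$ is roughly the part of $K$ that $n$ observations can resolve.

The estimator rests on Jensen's inequality. After centering, an error in $\theta$ adds conditionally mean zero noise to the disturbance, and this raises the expectation of any convex function of the residual. We use a convex function whose curvature is matched to the boundary of $K$, and learn that function at increasingly fine resolutions.

Fix tuning constants $a,b\ge1$. Compute $\check\theta$ from the first $\lfloor n/2\rfloor$ observations, and set

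$$\check\Theta\equiv\{\theta:|\theta-\check\theta|\le a/\sqrt n\},\qquad \hat D(e,x)\equiv D_{\check\theta}(e,x)-\frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}D_{\check\theta}(e,X_i).$$

A *step at level $N$* takes a current value $\tilde\theta\in\check\Theta$ and two fresh batches of equal size. Let $\tilde\epsilon_i=\rho(Y_i,X_i,\tilde\theta)$ and $\hat D_i=\hat D(\tilde\epsilon_i,X_i)$. Let $\hat K$ be the convex hull of the first batch of residuals, write $\hat V=V_{\hat K}$, and define

$$\Psi(e)\equiv\frac1N\max_{y:\ \hat V(y)\le N}\big\{\hat V(y)+\nabla\hat V(y)'(e-y)\big\}, \tag{3}$$

with $\Psi=0$ if no such $y$ exists. This is a finite convex function on $\mathbf R^k$ that equals $\hat V/N$ on $\{\hat V\le N\}$. The step returns a solution of the convex problem

$$\min_{\theta\in\check\Theta}\ \sum_{i\in\text{second batch}}\Psi\big(\tilde\epsilon_i+\hat D_i(\theta-\tilde\theta)\big). \tag{4}$$

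Let $N_j=n/(4^jb)$, and let $J$ be the smallest $j\ge0$ with $N_j\le n^{1/3}$. Starting from $\check\theta$, perform steps at levels $N_J,\dots,N_1,N_0$. Step $j$ uses batches of size $n_j=\lfloor 2^{-j}n/8\rfloor$ from the second half of the sample. The final value is our estimator $\hat\theta$. If any required quantity is undefined, set $\hat\theta=\check\theta$.

## 3 Optimal Rates

For $0\ne\lambda\in\mathbf R^p$ define

$$r_n(\lambda)\equiv(\lambda'\mathcal I_n^{-1}\lambda)^{1/2}.$$

This quantity depends on $F$ only through $K$. Our first result shows that $\hat\theta$ attains it without knowing $K$.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold and $\alpha\in(0,1)$. There are $a,b,C,n_*$, depending only on $\alpha,k,p,C_0$ and the tail bound in Assumption 2.3, such that for all $n\ge n_*$ and $(\theta_0,F)\in\mathcal P$,*

$$P\big(|\lambda'(\hat\theta-\theta_0)|\le C\,r_n(\lambda)\ \text{ for all }\lambda\ne0\big)\ge1-\alpha .$$

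For the converse, fix $(\theta_0,F)$. Let $\mathcal N_n$ consist of the pairs $(\theta,F')$ such that $|\theta-\theta_0|\le n^{-1/2}$ and $F'$ is the law of

$$\epsilon+A(\epsilon)(\theta-\theta_0),\qquad \epsilon\sim F(\cdot\,|K'),$$

for some compact convex $K'$ with $S_n\subset K'\subset K$. Apart from a vanishing affine change, these alternatives differ from $F$ only by the removal of points below the resolution of the sample.

**Assumption 3.1.** *(i) $\theta_0\in\mathrm{int}(\Theta)$; (ii) On $K$, the gradient of $\log f$ is bounded by $C_0$ and is Lipschitz with constant $C_0$.*

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 3.1 hold and $\alpha\in(0,1/2)$. There is $c>0$, depending only on $\alpha,k,p,C_0$, such that for all large $n$, all $\lambda\ne0$ and every estimator $\hat\psi$,*

$$\sup_{(\theta,F')\in\mathcal N_n}P_{\theta,F'}\big(|\hat\psi-\lambda'\theta|\ge c\,r_n(\lambda)\big)>\alpha .$$

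The estimator in Theorem 3.2 may use the distribution of $X_i$ and the center $(\theta_0,F)$ of the neighborhood. The two bounds match on this same neighborhood.

**Corollary 3.1.** *Let Assumptions 2.1–2.3 and 3.1 hold, with $1/C_0<f<C_0$ on $K$, and let $\alpha\in(0,1/2)$. For a constant $C$ with the same dependence as in Theorem 3.1, all large $n$ and all $\lambda\neq0$, the estimator of that theorem satisfies*

$$\sup_{(\theta,F')\in\mathcal N_n}P_{\theta,F'}\big(|\lambda'(\hat\theta-\theta)|>C\,r_n(\lambda)\big)\le\alpha ,$$

*where $r_n(\lambda)$ is computed at $(\theta_0,F)$. Hence the local minimax $(1-\alpha)$-quantile of the absolute error is of exact order $r_n(\lambda)$.*

### 3.1 The Role of the Support

Let $\nu(e)$ be the outer unit normal of $K$, which exists for almost every boundary point, and define

$$\Sigma_K\equiv\int_{\partial K}\mathrm{Var}\big(D(e,X_i)'\nu(e)\big)\,dS(e).$$

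This matrix measures how much the movement of the boundary varies with $X_i$. It is a centered, multivariate counterpart of the endpoint condition in Santos (2011, Lemma 4.1).

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and fix $(\theta_0,F)$ and $\lambda\ne0$. With constants that may depend on these, as $n\to\infty$:*

*(i) If $\lambda\notin\mathrm{range}(\Sigma_K)$, then $r_n(\lambda)\asymp n^{-1/2}$.*

*(ii) If $\lambda\in\mathrm{range}(\Sigma_K)$, then $n^{-1}\lesssim r_n(\lambda)\lesssim n^{-(k+3)/(2k+2)}$.*

*(iii) In case (ii), $r_n(\lambda)\asymp n^{-(k+3)/(2k+2)}$ if $\partial K$ is $C^2$ with positive curvature, and $r_n(\lambda)\asymp n^{-1}$ if $K$ is a polytope.*

Intermediate and direction-specific rates arise even in the simplest regression.

**Proposition 3.1.** *Let $Y_i=\theta_0X_i+\epsilon_i$, where $X_i$ is scalar, bounded and not constant.*

*(i) If $K=\{e\in\mathbf R^2:|e_1|^\beta+|e_2|^\beta\le1\}$ with $\beta\ge2$, then for each $\lambda\ne0$,*

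$$r_n(\lambda)\asymp\begin{cases}n^{-5/6}&\text{if }\beta<5,\\ n^{-5/6}(\log n)^{-1/2}&\text{if }\beta=5,\\ n^{-\beta/(\beta+1)}&\text{if }\beta>5.\end{cases}$$

*(ii) If $K=\{e\in\mathbf R^3:e_1^2+e_2^2\le1,\ |e_3|\le1\}$, then $r_n$ is of order $n^{-5/6}$ for the first two coordinates of $\theta_0$ and of order $n^{-1}$ for the third.*

## 4 Inference

Since the rate depends on $K$, a confidence region of optimal size must estimate it. The curvature of the criterion does so. Using the quantities of the last step, define

$$\hat{\mathcal I}\equiv N_0I_p+\frac1{n_0}\sum_{i\in\text{second batch}:\ \hat V(\tilde\epsilon_i)\le N_0}\hat D_i'\,\nabla^2\hat V(\tilde\epsilon_i)\,\hat D_i, \tag{5}$$

and let $\hat{\mathcal C}\equiv\{\theta:(\theta-\hat\theta)'\hat{\mathcal I}(\theta-\hat\theta)\le1\}$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, its constants can be chosen so that, in addition, for all $n\ge n_*$ and $(\theta_0,F)\in\mathcal P$,*

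$$P\big(\theta_0\in\hat{\mathcal C}\ \text{ and }\ \mathcal I_n/C\le\hat{\mathcal I}\le C\,\mathcal I_n\big)\ge1-\alpha .$$

Thus $\hat{\mathcal C}$ has uniform coverage over $\mathcal P$, and its width in each direction $\lambda$ has the optimal order $r_n(\lambda)$.

**Remark 4.1.** The constants $a$ and $b$ depend on $\alpha$ and on the bounds defining $\mathcal P$. The values supplied by the proof are conservative. We claim neither exact coverage nor a limiting distribution. ■

## 5 Conclusion

For the invertible models studied here, the matrix $\mathcal I_n$ determines the attainable accuracy up to constants, at every convex support and in every direction. A single estimator attains that accuracy, and the matrix itself can be estimated up to constants.

We have not obtained sharp constants. Nor have we treated a disturbance distribution that varies freely with $X_i$, as the general specification of Santos (2011) permits. Example 2.3 covers only a shape-restricted case of that specification.

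## Appendix

We use the following notation. The subscript $L$ is dropped when $L=K$.

| Symbol | Meaning |
|---|---|
| $\lesssim,\ \asymp$ | Inequality, or two-sided inequality, up to constants depending only on $k,p,C_0$, unless stated otherwise. Matrices are compared in the semidefinite order. |
| $h_L(s)$ | The support function $\max_{e\in L}s'e$. |
| $\Vert v\Vert_{z,L}$ | The local norm $\max_{s\in L^z}\lvert s'v\rvert$. |
| $B_{z,L}(r)$ | The ball $\{e:\Vert e-z\Vert_{z,L}\le r\}$. |
| $\kappa_z$ | $\max_{s\in K^z}\lvert s\rvert=1/\mathrm{dist}(z,\partial K)$. |
| $\xi,\ \bar\xi,\ D^c$ | $\xi=D-A$, $\ \bar\xi(e)=E[\xi(e,X_i)]$, $\ D^c=\xi-\bar\xi$. |
| $\sigma(e,s,\delta)$ | $\mathrm{Var}(s'D(e,X_i)\delta)^{1/2}$, a seminorm in $s$ and in $\delta$. |
| $\omega_z(\delta)$ | $\sup\{\sigma(e,s,\delta):e\in B_z(1/2),\ s\in K^z\}$. |
| $\lvert\delta\rvert_N$ | $(\delta'\mathcal I_N\delta)^{1/2}$. |

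A *cap* of $L$ is an intersection of $L$ with a closed half-space that has nonempty interior. It may equal $L$.

We use two classical facts (Schneider, 2014). A convex body $M$ with centroid $c$ satisfies $c-M\subset k(M-c)$. By John's theorem, it also has an affine image lying between concentric balls of radii $1$ and $k$. Combining John's theorem with the equivalence of norms in finite dimensions gives, for polynomials $q$ of degree at most two,

$$\sup_M|q|\lesssim\frac1{\mathrm{vol}(M)}\int_M|q|,\qquad |q(e)|\lesssim(1+\|e-z\|_z)^2\sup_{B_z(1/10)}|q|. \tag{6}$$

The first lemma collects standard geometric properties.

**Lemma A.1.** *Let $L$ be a convex body with interior point $z$, and omit the subscript $L$. With constants depending only on $k$:*

*(i) $B_z(1)=L\cap(2z-L)$ and $\mathrm{vol}(B_z(1))\asymp1/V(z)$.*

*(ii) If $\|y-z\|_z\le r<1$, then $L^z/(1+r)\subset L^y\subset L^z/(1-r)$.*

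*(iii) $\nabla V(z)=(k+1)\int_{L^z}s\,ds$ and $\nabla^2V(z)=(k+1)(k+2)\int_{L^z}ss'\,ds$. Hence $\nabla\log V(z)\in(k+1)L^z$ and $v'\nabla^2V(z)v\asymp V(z)\|v\|_z^2$.*

*(iv) For $e\in L$, $\ \|e-z\|_z\le k+\{\nabla\log V(z)'(z-e)\}_+$.*

*(v) If $z$ is the centroid of a cap $M$, then $B_z(1/k)\subset M\subset B_z(k)$.*

*(vi) There are $c,C>0$ such that, if $V(z)\ge C/\mathrm{vol}(L)$, some $y\in B_z(1/4)$ has $V(y)\le(1-c)V(z)$.*

PROOF: (i) The identity is the bipolar theorem. The unit ball of $\|\cdot\|_z$ is polar to $\mathrm{conv}(L^z\cup-L^z)$, which lies between $L^z$ and $L^z-L^z$. John's theorem shows that this set has volume $\asymp V(z)$, and that the volumes of a symmetric body and its polar have product $\asymp1$.

(ii) The gauge of $L^z$ is $h_L(s)-s'z$, and $|s'(y-z)|\le r\{h_L(s)-s'z\}$.

(iii) If $\phi$ is homogeneous of degree $j$, polar coordinates give $\int\phi(s)e^{s'z-h_L(s)}ds=(k+j)!\int_{L^z}\phi$. Differentiate the case $\phi=1$, and apply (6) for the last claim.

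(iv) On $L^z$, the linear function $s\mapsto s'(e-z)$ has maximum at most one and mean $\nabla\log V(z)'(e-z)/(k+1)$. The centroid property gives $-\min\le k\max-(k+1)\,\text{mean}$.

(v) For $e\in M$ we have $z\pm(e-z)/k\in M$, which gives the second inclusion. Write $M=L\cap\{e:s'e\ge h\}$. If $\|v\|_z\le1$, the centroid property gives $|s'v|\le h_L(s)-s'z\le k(s'z-h)$. This is the first inclusion.

(vi) If $\nabla\log V(z)$ has dual norm at most $1/2$, then (iv) gives $L\subset B_z(2k)$, and (i) gives $V(z)\lesssim1/\mathrm{vol}(L)$. Otherwise, by (ii) and (iii), a steepest descent step of local length $t\le1/4$ multiplies $V$ by at most $1-t/2+Ct^2$. Take $t$ small. ■

Fix a maximal set $\mathcal Z\subset\mathrm{int}(K)$ for which the balls $B_z(1/10)$, $z\in\mathcal Z$, are disjoint. By maximality and Lemma A.1(ii), the balls $B_z(1/4)$ cover $\mathrm{int}(K)$. The set $\mathcal Z_N\equiv\mathcal Z\cap S_N$ is finite by Lemma A.1(i).

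**Lemma A.2.** *Let Assumptions 2.1 and 2.2 hold and fix $\Lambda>0$. With constants that may also depend on $\Lambda$, and for $N$ above such a constant:*

*(i) $\|\xi(e,x)\delta\|_z\lesssim(1+\|e-z\|_z)\,\omega_z(\delta)$ for $e\in K$, $z\in\mathrm{int}(K)$ and almost every $x$. The same holds for $\bar\xi$ and $D^c$.*

*(ii) $\sum_{z\in\mathcal Z_{\Lambda N}}\omega_z(\delta)^2\asymp\delta'\mathcal J_N\delta$. Moreover $\mathcal J_{\Lambda N}\asymp\mathcal J_N$ and $\sup_{z\in S_{\Lambda N}}\omega_z(\delta)\lesssim|\delta|_N$.*

*(iii) Each of $\int_{S_N}V(z)\kappa_z\,dz$, $\sum_{z\in\mathcal Z_N}\kappa_z$ and $\sup_{z\in S_N}\kappa_z$ is $\lesssim N$. Consequently $\mathcal I_N\lesssim N^2I_p$.*

PROOF: Fix $(s,\delta)$ and let $q$ be the polynomial in Assumption 2.2. Then $\sigma^2\le q\le C_0\sigma^2$ on $K$. By (6), for $e\in K$,

$$q(e)\lesssim(1+\|e-z\|_z)^2\,V(z)\int_{B_z(1/10)}\sigma(y,s,\delta)^2dy. \tag{7}$$

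Maximizing over $s\in K^z$ proves (i). Together with Lemma A.1(ii), it also shows that $\omega_y\asymp\omega_z$ for $y\in B_z(1/2)$. Since $\sigma^2$ is a quadratic form in $s$, (6) and (7) further give

$$\omega_z(\delta)^2\lesssim\int_{B_z(1/10)}\int_{K^y}\sigma(y,s,\delta)^2ds\,dy\le\int_{B_z(1/4)}\int_{K^y}\sigma(y,s,\delta)^2ds\,dy\lesssim\omega_z(\delta)^2. \tag{8}$$

The covering property therefore yields $\delta'\mathcal J_N\delta\lesssim\sum_{z\in\mathcal Z_{2^kN}}\omega_z(\delta)^2$.

Conversely, Lemma A.1(vi) and $\mathrm{vol}(K)\ge1/C_0$ show that a bounded number of steps leads from each $z\in\mathcal Z_{\Lambda N}$ to a point $z^*\in S_{N/2^k}$. Then $B_{z^*}(1/10)\subset S_N$. Along the way, $V$, $\omega$ and the local norm change by bounded factors.

If $y\in B_{z^*}(1/10)$, the ball $B_z(1/10)$ thus has volume $\asymp1/V(y)$ and lies in $B_y(C)$. These balls are disjoint, so a given $y$ is associated with boundedly many $z$. Applying (8) at each $z^*$ and summing gives $\sum_{z\in\mathcal Z_{\Lambda N}}\omega_z(\delta)^2\lesssim\delta'\mathcal J_N\delta$. Since $\Lambda$ is arbitrary, the two inequalities imply all of (ii).

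For (iii), let $v$ be a coordinate vector and consider a chord of $K$ parallel to $v$. On each half of the chord, $\|v\|_z=1/t$, where $t$ is the distance to the endpoint. Lemma A.1(iii) gives $V/t\lesssim tV''$ and $|tV'|\le(k+1)V$, with derivatives taken in $t$. Over the interval on which $V\le N$,

$$\int V t^{-1}dt\lesssim\big[tV'-V\big]\lesssim N.$$

Integrating over chords and summing over $v$ bounds $\int_{S_N}V\kappa_z$. The bounds on the sum and supremum follow from the packing and covering properties of $\mathcal Z$. Finally, $\delta'\mathcal J_N\delta\lesssim|\delta|^2\int_{S_N}V\kappa_z^2\lesssim N^2|\delta|^2$. ■

Let $\mathcal G_0$ be the event

$$|\check\theta-\theta_0|\le\frac a{\sqrt n},\qquad \sup_{e\in K}\Big|\frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}D^c(e,X_i)\Big|\le\frac a{\sqrt n}.$$

We will use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose $\phi_0=0$ and $|\phi_\gamma-\phi_{\tilde\gamma}|\le H|\gamma-\tilde\gamma|$, for $\gamma,\tilde\gamma$ in a subset of a Euclidean ball of radius $r$ that contains the origin. Then an i.i.d. average of size $\bar n$ satisfies

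$$E\sup_\gamma\big|\mathbb P_{\bar n}\phi_\gamma-E\phi_\gamma\big|\le Cr\,(E[H^2]/\bar n)^{1/2}, \tag{9}$$

where $C$ depends only on the dimension. In particular, Assumption 2.3 and (9) make $P(\mathcal G_0^c)$ uniformly small when $a$ and $n$ are large.

**Lemma A.3.** *Under Assumptions 2.1 and 2.2, there are $\eta\in(0,1)$ and $C$, depending only on $k,p,C_0$, with the following property for all $n$ that are large given $a$. Consider a step at level $N\ge C$ with batch size $\bar n\le n$, and condition on all earlier data. Suppose $\mathcal G_0$ holds and*

$$|\tilde\theta-\theta_0|_N\le\eta,\qquad a^2\le M\le\eta\sqrt{\bar n/N}.$$

*Then (i) the output $\theta^+$ satisfies $P(|\theta^+-\theta_0|_N>M\sqrt{N/\bar n})\le C/M$; and (ii) the matrix (5), computed at this step, satisfies $E[\hat{\mathcal I}]\le C\mathcal I_N$ and $P(\hat{\mathcal I}\ge\mathcal I_N/C)\ge1-Ca^2N/\bar n$.*

PROOF: *Step 1: Change of coordinates.* Write $\tilde\delta=\tilde\theta-\theta_0$ and $\gamma=\theta-\theta_0$ for $\theta\in\check\Theta$. Both have length at most $2a/\sqrt n$.

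Apply the inverse of the affine map $T(e)=e+A(e)\tilde\delta$ to all residuals. Since $V_{TL}(Tz)=V_L(z)/\det T$, the function (3) keeps its form, with $N$ multiplied by $\det T\in[1/2,2]$. By Lemma A.2(ii) this factor affects only constants, and we suppress it.

Taylor's theorem shows that in the new coordinates $\hat D_i=D_i^c+O(a/\sqrt n)$, where a subscript $i$ denotes evaluation at $(\epsilon_i,X_i)$. The residuals and the arguments of $\Psi$ in (4) become, respectively,

$$\epsilon_i+\xi_i\tilde\delta+O(a^2/n)\qquad\text{and}\qquad\epsilon_i+\bar\xi(\epsilon_i)\tilde\delta+D_i^c\gamma+O(a^2/n), \tag{10}$$

uniformly in $i$ and $\gamma$.

Let $\Lambda\ge2^k$ be a constant, depending only on $k$, to be chosen in Step 4. Call $e+\zeta$ an *admissible displacement* of $e\in K$ if

$$\|\zeta\|_z\le\frac{1+\|e-z\|_z}{20k}\qquad\text{for all }z\in S_{\Lambda N}. \tag{11}$$

The hypotheses imply $a^2N/n\le\eta^2$. Hence Lemma A.2 allows us to choose $\eta$ so that the points in (10) are admissible displacements of $\epsilon_i$ whenever $|\gamma|_N\le\eta$. This holds with or without their remainders.

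*Step 2: An outer body.* Let $K_+$ be the closed convex hull of all admissible displacements. It contains $K$ and $\hat K$. We claim that

$$K^z/2\subset K_+^z\subset K^z\qquad\text{for all }z\in S_{\Lambda N}. \tag{12}$$

Given $s\ne0$, let $y$ maximize $s'y$ over $S_{\Lambda N}$, and scale $s$ so that $h_K(s)-s'y=1$. Then $\nabla\log V(y)=cs$ for some $c>0$, and $c\le k+1$ by Lemma A.1(iii). Lemma A.1(iv) gives

$$1+\|e-y\|_y\le(k+1)\{1+h_K(s)-s'e\}\q\quad\text{for }e\in K.$$

Since $s\in K^y$, (11) implies $s'(e+\zeta)\le h_K(s)+1$. Also $1\le h_K(s)-s'z$ for every $z\in S_{\Lambda N}$. Thus $h_{K_+}(s)-s'z\le2\{h_K(s)-s'z\}$, which proves (12).

The convex set $\{V_{K_+}<2^{-k}\Lambda N\}$ contains the minimizer of $V$ when $N$ is large. By (12) it does not meet $\partial S_{\Lambda N}$. Therefore

$$\{V_{K_+}<2^{-k}\Lambda N\}\subset S_{\Lambda N}. \tag{13}$$

*Step 3: Curvature.* Say that $z\in\mathcal Z_{\Lambda N}$ is *covered* if $B_z(1/2)\subset\hat K$. Take a $1/10$-net of $B_z(4/5)$ in the norm $\|\cdot\|_z$, of bounded cardinality. The ball of radius $1/10$ about each net point has $F$-probability $\gtrsim1/V(z)$.

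If each such ball contains a disturbance from the first batch, (11) places every point of $B_z(4/5)$ within $3/10$ of $\hat K$. Comparing support functions shows that $z$ is then covered. Hence

$$P(z\text{ is not covered})\lesssim e^{-c\bar n/V(z)}. \tag{14}$$

Let $z\in\mathcal Z_{c_1N}$ be covered, where $c_1>0$ is small, and let $y\in B_z(1/4)$. Lemma A.1(i) gives $\hat V(y)\lesssim V(z)$, so $\hat V(y)\le N$. Also $\hat K^y\supset K^y/2$ by (12). Lemma A.1(ii)–(iii) then yields

$$N\nabla^2\Psi(y)=\nabla^2\hat V(y)\gtrsim\nabla^2V(z). \tag{15}$$

For an observation in the second batch, put $\Omega_i=D_i^{c\prime}\nabla^2V(z)D_i^c$ if $\epsilon_i\in B_z(1/10)$ for such a $z$, and $\Omega_i=0$ otherwise. Let $\Omega=E[\Omega_i|\hat K]$. By (7),

$$\gamma'\Omega\gamma\gtrsim\sum_{z\in\mathcal Z_{c_1N},\ z\text{ covered}}\omega_z(\gamma)^2.$$

Take a basis $\gamma_1,\dots,\gamma_p$ that is orthonormal for $|\cdot|_N$, and put $\bar\omega_z^2=\sum_l\omega_z(\gamma_l)^2$. Then $\omega_z(\gamma)\le\bar\omega_z|\gamma|_N$ and $\sum_{z\in\mathcal Z_{\Lambda N}}\bar\omega_z^2\lesssim1$. By (14), the uncovered terms of this sum have expectation $\lesssim e^{-c\bar n/N}$. Markov's inequality and Lemma A.2(ii) show that, outside an event of probability $\lesssim N/\bar n$,

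$$\Omega+NI_p\gtrsim\mathcal I_N. \tag{16}$$

Define

$$Q(\gamma)\equiv E\big[\Psi(\epsilon_i+\bar\xi(\epsilon_i)\tilde\delta+D_i^c\gamma)-\Psi(\epsilon_i+\bar\xi(\epsilon_i)\tilde\delta)\,\big|\,\hat K\big].$$

Independence gives $E[D_i^c|\epsilon_i]=0$. Conditionally on $\epsilon_i$, the difference therefore has nonnegative mean by Jensen's inequality. On the balls used to define $\Omega_i$, (15) gives a quadratic lower bound. So on the event (16), for $\theta_0+\gamma\in\check\Theta$ and $|\gamma|_N\le\eta$,

$$NQ(\gamma)\ge c\,\gamma'\Omega\gamma\ge c'|\gamma|_N^2-Ca^2N/n. \tag{17}$$

*Step 4: Slopes.* Let $G_z=1$ if $z$ is covered and $G_z=1+N/V(z)$ otherwise. Since $\bar n\ge N$, (14) gives $E[G_z^4]\lesssim1$.

Let $w$ be an admissible displacement of $e$, and let $y$ satisfy $\hat V(y)\le N$ and $\nabla\hat V(y)'(w-y)\ge0$. We claim that some $z\in\mathcal Z_{\Lambda N}$ satisfies

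$$e\in B_z(4k),\qquad\hat V(y)\lesssim G_zV(z),\qquad\|\cdot\|_{y,\hat K}\lesssim G_z\|\cdot\|_z. \tag{18}$$

Put $H=\{u:\nabla\hat V(y)'(u-y)\ge0\}$. The set $\hat K\cap H$ contains at least half of $B_{y,\hat K}(1)$. By Lemma A.1(iv) it lies in $B_{y,\hat K}(k)$. Its volume is thus $\asymp1/\hat V(y)$.

Let $z_0$ be the centroid of the larger cap $K_+\cap H$. Lemma A.1(i) and (v) give $V_{K_+}(z_0)\le C_kN$, where $C_k$ depends only on $k$. Choose $\Lambda>4^kC_k$. Then (12) and (13) give $V(z_0)\le2^kC_kN$, and so $z_0\in B_z(1/4)$ for some $z\in\mathcal Z_{\Lambda N}$.

By Lemma A.1(v) and (12), $K_+\cap H\subset B_z(3k)$. This cap contains $w$, so (11) gives $e\in B_z(4k)$. If $z$ is covered, Lemma A.1(v) also shows that $\hat K\cap H$ contains the $\|\cdot\|_z$-ball of radius $1/(4k)$ about $z_0$. Comparing volumes gives $\hat V(y)\lesssim V(z)$. If $z$ is not covered, $\hat V(y)\le N\le G_zV(z)$.

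For the last part of (18), recall that symmetric convex bodies $U_1\subset U_2$ satisfy

$$U_2\subset k\,\frac{\mathrm{vol}(U_2)}{\mathrm{vol}(U_1)}\,U_1 .$$

Indeed, in any direction, the volume of a symmetric body is between $1/k$ and $1$ times the product of its central chord length and its projected volume. Take $U_1$ to be the unit ball of $\|\cdot\|_{y,\hat K}$. It lies in the difference set of $K_+\cap H$, and hence in the ball $U_2$ of radius $6k$ for $\|\cdot\|_z$. The volume ratio is $\lesssim\hat V(y)/V(z)\lesssim G_z$. This proves (18).

Now let $y$ attain the maximum defining $\Psi(w)$, so that $\nabla\hat V(y)/N$ is a subgradient of $\Psi$ at $w$. We may assume $\{\hat V\le N\}$ has nonempty interior, as otherwise $\Psi$ is constant.

- If $\hat V(w)\le N$, take $y=w$.
- If not, evaluating (3) at the point of $\{\hat V\le N\}$ nearest to $w$ shows that $\Psi(w)\ge1$.

In both cases $\nabla\hat V(y)'(w-y)\ge0$, so (18) applies. By Lemma A.1(iii) and convexity, any two admissible displacements $w,w'$ of $e$ satisfy

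$$|\Psi(w)-\Psi(w')|\lesssim\max_{z\in\mathcal Z_{\Lambda N}:\ e\in B_z(4k)}G_z^2\,\frac{V(z)}N\,\|w-w'\|_z. \tag{19}$$

*Step 5: Proof of (i).* We have $F(B_z(4k))\lesssim1/V(z)$. By (19) and Lemma A.2(i), the function inside the expectation defining $Q$ is Lipschitz in $\gamma$ under $|\cdot|_N$. The second moment of its Lipschitz constant, taken over both batches, is

$$\lesssim\sum_{z\in\mathcal Z_{\Lambda N}}E[G_z^4]\,\frac{V(z)}{N^2}\,\bar\omega_z^2\lesssim\frac1N.$$

Similarly, deleting the remainders in (10) changes each summand of (4), uniformly in $\gamma$, by an amount with expectation

$$\lesssim\frac{a^2}n\sum_{z\in\mathcal Z_{\Lambda N}}E[G_z^2]\,\frac{\kappa_z}N\lesssim\frac{a^2}n.$$

Let $\hat Q(\gamma)$ be the average criterion in (4) at $\theta_0+\gamma$, minus its value at $\theta_0$. Put $r=M\sqrt{N/\bar n}\le\eta$. Applying (9) conditionally on $\hat K$ gives

$$E\sup_{\theta_0+\gamma\in\check\Theta,\ |\gamma|_N\le r}N|\hat Q(\gamma)-Q(\gamma)|\lesssim r\sqrt{N/\bar n}+a^2N/n\lesssim r^2/M.$$

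We may assume that $M$ exceeds a large constant, since otherwise (i) is trivial. By (17) and Markov's inequality, with probability at least $1-C/M$ we have $\hat Q(\gamma)>0$ at every feasible $\gamma$ with $|\gamma|_N=r$. The function $\hat Q$ is convex, $\hat Q(0)=0$, and $\theta_0$ belongs to the convex set $\check\Theta$. Every minimizer therefore satisfies $|\gamma|_N<r$.

*Step 6: Proof of (ii).* Apply (18) with $y=w$ equal to a residual appearing in (5). It gives $v'\nabla^2\hat V(w)v\lesssim G_z^3V(z)\|v\|_z^2$. Since $\hat D_i=D_i^c+O(a/\sqrt n)$,

$$E[\gamma'\hat{\mathcal I}\gamma]\lesssim N|\gamma|^2+\sum_{z\in\mathcal Z_{\Lambda N}}\Big\{\omega_z(\gamma)^2+\frac{a^2}n\kappa_z^2|\gamma|^2\Big\}\lesssim|\gamma|_N^2.$$

For the lower bound, retain only the observations used to define $\Omega_i$. Then (15) gives

$$\hat{\mathcal I}\ge(N-W)I_p+c\,\mathbb P_{\bar n}\Omega_i,$$

where $W\ge0$ accounts for $\hat D_i-D_i^c$ and has expectation $\lesssim(a^2/n)\sum_z\kappa_z^2\lesssim a^2N^2/n$. Thus $P(W>N/2)\lesssim a^2N/n$.

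In the orthonormal basis of Step 3, the squared Frobenius norm of $\Omega_i$ has expectation $\lesssim\sum_zV(z)\bar\omega_z^4\lesssim N$. Chebyshev's inequality places $\mathbb P_{\bar n}\Omega_i$ within any fixed distance of $\Omega$, outside an event of probability $\lesssim N/\bar n$. The claim follows from (16). ■

PROOF OF THEOREMS 3.1 AND 4.1: Choose $a$ so that $P(\mathcal G_0^c)\le\alpha/2$ uniformly for large $n$. On $\mathcal G_0$, Lemma A.2(iii) gives $|\check\theta-\theta_0|_{N_J}\lesssim an^{-1/6}$, which is at most $\eta$ for large $n$.

By Lemma A.2(ii), $|\cdot|_{4N}\le C_1|\cdot|_N$ for some $C_1\ge1$ and all large $N$. Also $n_j/N_j\ge2^jb/16$. For $j=J,\dots,1$, apply Lemma A.3(i) with

$$M=(\eta/C_1)\sqrt{n_j/N_j},$$

which exceeds $a^2$ when $b$ is large. Success at step $j$ puts its output within $\eta$ of $\theta_0$ under $|\cdot|_{N_{j-1}}$, as the next step requires. The total probability of a failure is

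$$\lesssim\sum_{j\ge1}(2^jb)^{-1/2}\lesssim b^{-1/2}.$$

At the last step take $M=b^{1/4}$. Both parts of Lemma A.3, and Markov's inequality for $\mathrm{trace}(\mathcal I_{N_0}^{-1}\hat{\mathcal I})$, give

$$|\hat\theta-\theta_0|_{N_0}^2\le16b^{-1/2},\qquad \mathcal I_{N_0}/C\le\hat{\mathcal I}\le(b^{1/2}/16)\,\mathcal I_{N_0},$$

outside a further event of probability $\lesssim b^{-1/4}$. These inequalities imply $\theta_0\in\hat{\mathcal C}$.

Fix $b$ so large that the failure probabilities of the steps sum to at most $\alpha/2$. Lemma A.2(ii) gives $\mathcal I_{N_0}\asymp\mathcal I_n$, with constants depending on $b$. Both theorems follow, since $|\lambda'\delta|\le r_n(\lambda)|\delta|_n$. ■

PROOF OF THEOREM 3.2: *Step 1: A cap covering.* For a constant $\Lambda$ to be chosen, let

$$\mathcal Z^*=\{z\in\mathcal Z:2^{-k}\Lambda n\le V(z)\le2^k\Lambda n\}.$$

For $z\in\mathcal Z^*$ put $s_z=\nabla\log V(z)$ and

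$$g_z(e)\equiv\frac{h_K(s_z)-s_z'e}{2(k+1)^2}.$$

By Lemma A.1(iii)–(iv), for $e\in K$ and all $v$,

$$|g_z(e+v)-g_z(e)|\le\|v\|_z,\qquad 0\le g_z(e)\le\frac{1+\|e-z\|_z}{2(k+1)},\qquad\|e-z\|_z\le k+2(k+1)^2g_z(e). \tag{20}$$

The cap $M_z\equiv K\cap\{g_z\le4\}$ therefore has volume at most $C_k/(\Lambda n)$. A cap containing an interior point $e$ of $K$ contains half of $B_e(1)$. Hence $V\ge c_k\Lambda n$ on $M_z$. Fix $\Lambda$, depending only on $k$, so that no $M_z$ meets $S_n$.

Let $e\in\partial K$, and let $y$ be the nearest point of $S_{\Lambda n}$. Lemma A.1(iv) gives $\|e-y\|_y\le k$. A point $z\in\mathcal Z$ with $y\in B_z(1/4)$ belongs to $\mathcal Z^*$ and has $\|e-z\|_z\le2k$, so $g_z(e)<1$. Consequently, for every $t\in[1,2]^{\mathcal Z^*}$, the convex set

$$K_t\equiv\{e\in\mathbf R^k:g_z(e)\ge t_z\text{ for all }z\in\mathcal Z^*\}$$

contains $S_n$ and misses $\partial K$. Thus $S_n\subset K_t\subset\mathrm{int}(K)$.

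The range of $g_z$ on $M_z$ is $[0,4]$. A section of a convex body has area at most $k$ times its volume divided by its width in the perpendicular direction. It follows that, under $F$, the density of $g_z(\epsilon)$ on $[0,4]$ is $\lesssim1/n$.

*Step 2: A prior.* Let $\Pi$ be the distribution function equal to $(u-1)^2(3-u)^2$ on $[1,2]$. Draw the $t_z$ independently from $\Pi$, and put $Z_l=E[F(K_t)^l]$. Since $F(S_n)\ge1/2$ for large $n$, we have $Z_{n-l}\le2^lZ_n$.

Our prior is this law of $t$ reweighted by $F(K_t)^n/Z_n$. Given $t$, draw $n$ disturbances from $F(\cdot|K_t)$. Their marginal density is

$$\bar f(e_1,\dots,e_n)=Z_n^{-1}\prod_{i=1}^nf(e_i)\prod_{z\in\mathcal Z^*}\Pi(u_z),\qquad u_z\equiv\min_ig_z(e_i). \tag{21}$$

Fix $z$, and let $u_z^*$ be the second smallest of the $g_z(e_i)$. Deleting all points in $M_z$ makes the factor $\Pi(u_z)$ equal to one, and does not decrease the other factors $\Pi$. Hence any nonnegative symmetric function $\phi$ of the points in $M_z$ has expectation under (21) at most

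$$\sum_{l=0}^n\binom nl\frac{Z_{n-l}}{Z_n}\int_{M_z^l}\phi\,\Pi(u_z)\,dF^l\le\sum_{l=0}^n\frac{(2n)^l}{l!}\int_{M_z^l}\phi\,\Pi(u_z)\,dF^l .$$

Combining this with the density bound in Step 1 gives, for $1\le u\le u^*\le4$,

$$P(u_z\in du)\lesssim(u-1)^2du,\qquad P(u_z\in du,\ u_z^*\in du^*)\lesssim(u-1)^2du\,du^*. \tag{22}$$

These bounds do not require any control on how the caps overlap.

*Step 3: Two alternatives.* Let $\delta=\varepsilon\,\mathcal I_n^{-1}\lambda/r_n(\lambda)$, where $\varepsilon\in(0,1)$ is small. Then

$$|\delta|_n=\varepsilon,\qquad |\delta|\le\varepsilon n^{-1/2},\qquad \lambda'\delta=\varepsilon r_n(\lambda).$$

Let $P_0$ be the mixture distribution of the data under $\theta_0$ and our prior. Let $P_\pm$ use the same prior, the parameter $\theta_0\pm\delta$, and disturbances transformed by $T_\pm(e)=e\pm A(e)\delta$. All components of these mixtures lie in $\mathcal N_n$.

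Use the coordinates $e_i=\rho(Y_i,X_i,\theta_0)$, and define

$$\varphi_\pm(e,x)\equiv T_\pm^{-1}\big(R(e,x,\theta_0,\theta_0\pm\delta)\big)=e\pm\xi(e,x)\delta+O(|\delta|^2).$$

The same expansion holds after one differentiation in $e$. Conditionally on the $X_i$, the density under $P_0$ is $p_0=\bar f$. On $K^n$, the densities under $P_\pm$ are

$$p_\pm=\bar f\big(\varphi_\pm(e_1,X_1),\dots,\varphi_\pm(e_n,X_n)\big)\prod_i\det\partial_e\varphi_\pm(e_i,X_i).$$

Set $\mu_z=C\{\omega_z(\delta)+\kappa_z|\delta|^2\}$. For a suitable $C$, (20) and Lemma A.2(i) give, for $e\in K$,

$$|g_z(\varphi_\pm)-g_z(e)|\le\mu_z\frac{1+g_z(e)}5,\qquad|g_z(\varphi_+)+g_z(\varphi_-)-2g_z(e)|\lesssim\kappa_z|\delta|^2. \tag{23}$$

By Lemma A.2(ii)–(iii),

$$\sum_{z\in\mathcal Z^*}\big(\mu_z^2+\kappa_z|\delta|^2\big)\lesssim\varepsilon^2. \tag{24}$$

We may therefore assume that every $\mu_z\le1/2$. Let $\mathcal G$ be the event that $u_z\ge1+2\mu_z$ for all $z$. By (22) and (24), $P_0(\mathcal G^c)\lesssim\varepsilon^2$. On $\mathcal G$, all transformed points satisfy $g_z>1$ for every $z$, and so lie in $K$.

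*Step 4: The likelihood ratios.* We bound $\ell\equiv\log(p_0/p_+)+\log(p_0/p_-)$ on $\mathcal G$. The first order terms in $\log f$ and in the log Jacobians cancel between the two signs. By Assumption 3.1, these factors contribute at most $Cn|\delta|^2\le C\varepsilon^2$.

Next let $\chi=-\log\Pi$. It is continuously differentiable on $(1,\infty)$ and vanishes on $[2,\infty)$. Its derivative is locally Lipschitz, with $|\chi'(u)|\lesssim(u-1)^{-1}$ and $|\chi''(u)|\lesssim(u-1)^{-2}$ almost everywhere. Cap $z$ contributes

$$\chi(u_z^+)+\chi(u_z^-)-2\chi(u_z),$$

where $u_z^\pm$ is the minimum of $g_z$ over the transformed points. By (23), values of $g_z$ up to $4$ move by at most $\mu_z$, and larger values remain above $4-\mu_z$. There are three cases.

- If $u_z>3$, the contribution is zero.
- If $u_z\le3$ and $u_z^*>u_z+2\mu_z$, one observation attains all three minima. Taylor's theorem and (23) bound the contribution by $C\mu_z^2(u_z-1)^{-2}+C\kappa_z|\delta|^2(u_z-1)^{-1}$.
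- If $u_z\le3$ and $u_z^*\le u_z+2\mu_z$, the contribution is at most $C\mu_z(u_z-1)^{-1}$.

In the third case $u_z^*\le4$, and integration over $u_z^*$ in (22) supplies another factor $\mu_z$. The expected contribution of cap $z$ is thus at most $C(\mu_z^2+\kappa_z|\delta|^2)$. By (24), $E_0[\ell\,1_{\mathcal G}]\le C\varepsilon^2$.

For at least one sign, the inequality $e^{-x}\ge1-x$ now gives

$$\int\sqrt{dP_0\,dP_\pm}\ \ge\ P_0(\mathcal G)-\tfrac12E_0\big[1_{\mathcal G}\log(p_0/p_\pm)\big]\ \ge\ 1-C\varepsilon^2.$$

For that sign the total variation distance is at most $C\varepsilon$, while the values of $\lambda'\theta$ differ by $\varepsilon r_n(\lambda)$. Under one of the two mixtures, any estimator therefore has error at least $\varepsilon r_n(\lambda)/2$ with probability at least $(1-C\varepsilon)/2$. Choose $\varepsilon$ so that this exceeds $\alpha$. ■

PROOF OF COROLLARY 3.1: Since $F(S_n)\to1$ and the affine maps converge to the identity, $\mathcal N_n\subset\mathcal P$ for large $n$. By Theorem 3.1, it suffices to show that the matrix $\mathcal I_n^\dagger=nI_p+\mathcal J_n^\dagger$ at any point of $\mathcal N_n$ satisfies $\mathcal I_n^\dagger\gtrsim\mathcal I_n$.

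Write the support at that point as $TK'$, and let $T_0$ be the linear part of $T$. For small $c$ and $z\in S_{cn}$, we have $B_z(1/2)\subset S_n\subset K'$. Hence $V_{TK'}(Tz)\lesssim V(z)$, and this is at most $n$. Moreover $(K')^z\supset K^z$ and

$$T_0^{-1}D_\theta(Tz,x)=D(z,x)+O(n^{-1/2}).$$

The change of variables $(z,s)\mapsto(Tz,(T_0')^{-1}s)$ preserves volume. By Lemma A.2,

$$\gamma'\mathcal J_n^\dagger\gamma\ge\tfrac12\gamma'\mathcal J_{cn}\gamma-\frac{C|\gamma|^2}n\int_{S_{cn}}V\kappa_z^2\ge c'\gamma'\mathcal J_n\gamma-Cn|\gamma|^2 .$$

This gives the required comparison. ■

PROOF OF THEOREM 3.3: Suppose first that $\Sigma_K\delta=0$ and $|\delta|=1$. By Assumption 2.2, for almost every $x$ the vector field $\xi(\cdot,x)\delta$ is tangent to $\partial K$ almost everywhere. The distributional derivative of $1_K$ along the field therefore vanishes, and its flow $e(t)$ preserves $K$.

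For $e(0)\in B_z(1/2)$ and $s\in K^z$, the function $g(t)=h_K(s)-s'e(t)$ is nonnegative on $\mathbf R$, with $g(0)\le3/2$ and $|g''|\lesssim\kappa_z$. Hence $g'(0)^2\le2g(0)\sup|g''|\lesssim\kappa_z$. It follows that $\omega_z(\delta)^2\lesssim\kappa_z$, and Lemma A.2 gives

$$|\delta|_n^2\lesssim n|\delta|^2\qquad\text{on }\ker(\Sigma_K). \tag{25}$$

Now $r_n(\lambda)=\sup_{\delta\neq0}|\lambda'\delta|/|\delta|_n$ and $\mathcal I_n\ge nI_p$, so (25) proves (i).

If $\delta_1$ is the projection of an arbitrary $\delta$ on $\mathrm{range}(\Sigma_K)$, (25) also gives $|\delta_1|_n\lesssim|\delta|_n$. For upper bounds on $r_n$ in (ii) and (iii), it thus suffices to bound $\delta'\mathcal J_n\delta$ below over unit vectors in that range.

For continuous $\phi$, the integral $\int_{\partial L}\phi(e,\nu(e))dS$ is continuous in the convex body $L$ under Hausdorff convergence (Schneider, 2014, Section 4.2). Since $S_t\to K$, the coarea formula gives, for large $n$,

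$$\int_{S_n}\sigma(z,\nabla V(z),\delta)\,dz=\int_{\min V}^n\int_{\partial S_t}\sigma(e,\nu(e),\delta)\,dS\,dt\gtrsim n.$$

The bound is uniform over these unit vectors, by compactness and equicontinuity in $\delta$. Lemma A.1(iii) and the Cauchy-Schwarz inequality imply

$$n^2\lesssim\Big(\int_{S_n}V\Big)\,\delta'\mathcal J_n\delta .$$

By Lemma A.1(i) and (iv), each interior point $z$ lies in a cap of volume $\lesssim1/V(z)$. The union of all caps of $K$ of volume at most $v$ has volume $\lesssim v^{2/(k+1)}$ (Bárány and Larman, 1988; see also Bárány, 2008). Therefore

$$\int_{S_n}V\le\int_0^n\mathrm{vol}\{z\in K:V(z)>t\}\,dt\lesssim n^{(k-1)/(k+1)},$$

and $\delta'\mathcal J_n\delta\gtrsim n^{(k+3)/(k+1)}$. Together with $\mathcal I_n\lesssim n^2I_p$, this proves (ii).

For (iii), let $t=\mathrm{dist}(z,\partial K)$. If the boundary is $C^2$ with positive curvature, comparison with inner and outer tangent balls gives $V(z)\asymp t^{-(k+1)/2}$. Thus

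$$\mathrm{trace}(\mathcal J_n)\lesssim\int_{cn^{-2/(k+1)}}^\infty t^{-(k+1)/2-2}dt\lesssim n^{(k+3)/(k+1)},$$

which matches the bound in (ii).

If $K$ is a polytope, choose compact subsets of the relative interiors of its facets, so large that their contribution to $\Sigma_K$ is positive definite on $\mathrm{range}(\Sigma_K)$. For $z=e-t\nu(e)$, with $e$ in these sets and $t$ small, $V(z)\asymp1/t$ and $\nu(e)/t\in K^z$. By (6),

$$\int_{K^z}\sigma(z,s,\delta)^2ds\gtrsim t^{-3}\{\sigma(e,\nu(e),\delta)^2-Ct\}.$$

Integrating over these $e$ and over $t\in[C'/n,2C'/n]$, for $C'$ large, gives $\delta'\mathcal J_n\delta\gtrsim n^2$. ■

PROOF OF PROPOSITION 3.1: Here $\mathcal J_n=\mathrm{Var}(X_i)\int_{S_n}\int_{K^z}ss'\,ds\,dz$.

In (i), symmetry makes $\mathcal J_n$ a multiple of the identity. Its trace is $\asymp\int_{S_n}Vt^{-2}$, where $t$ is the distance to the boundary. Let $u$ be arc length along the boundary from the nearest coordinate axis. The curvature is $\asymp u^{\beta-2}$, so a local graph of the boundary has second difference $\asymp h^2(u+|h|)^{\beta-2}$ at increment $h$. Lemma A.1(i) gives, near the boundary,

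$$1/V\asymp t\min\{t^{1/\beta},(t/u^{\beta-2})^{1/2}\}.$$

Thus $S_n$ begins at distance $\asymp\max\{n^{-\beta/(\beta+1)},n^{-2/3}u^{(\beta-2)/3}\}$. Integrating in $t$,

$$\mathrm{trace}(\mathcal J_n)\asymp n\int_0^1\min\{n^{\beta/(\beta+1)},\,n^{2/3}u^{-(\beta-2)/3}\}\,du.$$

This is of order $n^{5/3}$, $n^{5/3}\log n$ and $n^{2\beta/(\beta+1)}$ in the three respective cases.

In (ii), symmetry makes $\mathcal J_n$ diagonal with its first two entries equal. Let $t_1$ and $t_2$ be the distances to the curved and flat parts of the boundary. Lemma A.1(i) gives $V\asymp t_1^{-3/2}t_2^{-1}$. The first two entries are of order $\int_{S_n}Vt_1^{-2}\asymp n^{5/3}$, and the third is of order $\int_{S_n}Vt_2^{-2}\asymp n^2$. ■

## References

Bai, E.-W., Ye, Y. and Tempo, R. (1999). Bounded error parameter estimation: A sequential analytic center approach. *IEEE Transactions on Automatic Control*, **44** 1107–1117.

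Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, **126** 3716–3732.

Bárány, I. (2008). Random points and lattice points in convex bodies. *Bulletin of the American Mathematical Society*, **45** 339–365.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, **35** 274–291.

Brown, B. W. (1983). The identification problem in systems nonlinear in the variables. *Econometrica*, **51** 175–196.

Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica*, **70** 2035–2051.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, **72** 1445–1480.

Gayraud, G. (1997). Estimation of functionals of density support. *Mathematical Methods of Statistics*, **6** 26–46.

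Hirano, K. and Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica*, **71** 1307–1338.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation. *Conference on Learning Theory*.

Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics*, **56** 269–293.

Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica*, **51** 305–319.

Meyer, M. and Werner, E. (1998). The Santaló-regions of a convex body. *Transactions of the American Mathematical Society*, **350** 4569–4591.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

Neumeyer, N., Selk, L. and Tillier, C. (2020). Semi-parametric transformation boundary regression models. *Annals of the Institute of Statistical Mathematics*, **72** 1287–1315.

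Poirier, A. (2017). Efficient estimation in models with independence restrictions. *Journal of Econometrics*, **196** 1–22.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, **23** 1022–1055.

Roehrig, C. (1988). Conditions for identification in nonparametric and parametric models. *Econometrica*, **56** 433–447.

Santos, A. (2011). Semiparametric estimation of invertible models. Working paper, University of California, San Diego.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*. 2nd ed. Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
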